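# A SHORT CONVERGENCE PROOF FOR TRAINING WITH LOW-PRECISION MODEL MEMORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Low-precision optimizers save memory by rounding the quantities they store. LPMM-SGDM rounds all three of them (parameters, momentum, and gradient accumulator) and comes with a convergence theorem for smooth convex objectives. However, the existing proof takes several pages, and its auxiliary sequence carries each parameter rounding error into the next iteration. This paper proves the theorem in under a page. We observe that, in suitable coordinates, the heavy-ball potential lies above the objective. One tangent inequality then shows that the potential decreases, and all errors enter as fresh zero-mean noise. The proof needs no moment recursion, co-coercivity theorem, or balancing parameter. It gives the full theorem, with a wider range of learning rates and smaller noise constants.

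## 1 INTRODUCTION

Storing parameters and optimizer states accounts for much of the memory used to train large networks. The Low-Precision Model Memory (LPMM) framework (Anonymous, n.d.; "the LPMM paper" below) keeps them in few bits by stochastic rounding. Applied to stochastic gradient descent with momentum (SGDM), it incurs three kinds of error:

1. **gradient errors**, from sampling minibatches and rounding the accumulator;
2. **momentum errors**, from rounding the momentum;
3. **parameter errors**, from rounding the updated parameters.

The first two act as ordinary gradient noise. The third moves the point at which the next gradient is evaluated, so the usual SGDM theorems do not cover it.

Theorem 1 of the LPMM paper bounds the expected suboptimality of the averaged iterate under all three errors. Its proof has two sources of complexity. First, it bounds the moments of the accumulator by induction, and then those of an auxiliary sequence whose increments contain errors from two different iterations. Second, it expands a squared distance and controls the resulting terms by a weighted combination of three convexity and co-coercivity inequalities.

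In this work, we remove both. We write the parameter as $\theta=u+\beta y$, where $u$ and $y$ depend only on the currently stored state, and consider the potential $\|u\|^2/(2\alpha N)+\beta f(y)$. With the minimum normalized to $f(0)=0$, convexity puts this potential above $f(u+\beta y)$, and hence above every tangent plane. Evaluating that comparison at a single point is the entire descent argument. It remains only to add up variances.

## 2 RELATED WORK

**Analyses of Low-Precision Optimizers** The LPMM paper contains the only earlier proof of the full statement that we know of. Li et al. (2023, Appendix H) use the same two-lemma scheme for quantized optimizer states. Li et al. (2017) analyze stochastically rounded parameters without momentum. Nikdan et al. (2026) study a different algorithm, which feeds parameter errors back into the momentum. Up to scaling, our $u_t$ is the standard virtual iterate in the form they use, expressed through the stored momentum.

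**Analyses of Heavy-Ball Methods** When parameters are not rounded, our potential is a multiple of the Lyapunov function of Ghadimi et al. (2015), whose argument the LPMM paper follows. In that case, our splitting of $\theta$ is the iterate-averaging form of momentum (Sebbouh et al., 2021; Garrigos & Gower, 2023, Section 7). The case $\sigma_p=0$ of our bound, including its constants and learning-rate range, follows from Wang & Yurtsever (2026, Theorem 1). Our contributions are to derive the decrease of the potential from its lying above the objective, and to choose $y_t$ so that this derivation is unaffected by parameter rounding.

**Quadratic Upper Bounds** Comparing a tangent plane with a quadratic upper bound is a classical device, which also underlies co-coercivity (Nesterov, 2004, Theorem 2.1.5). Goujaud et al. (2022) use it to analyze subgradient and heavy-ball methods. For $\beta=0$ and step size $1/L$, our Lemma 1 is essentially the one-step inequality behind their Theorem 2.1. We apply the device once, to the whole momentum potential.

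## 3 SGDM WITH LOW-PRECISION MODEL MEMORY

This section recalls the algorithm and explains how parameter rounding affects the choice of coordinates.

### 3.1 The Algorithm

We minimize $f:\mathbb R^d\to\mathbb R$ with learning rate $\alpha>0$, momentum factor $\beta\in[0,1)$, and $N\ge1$ accumulation steps. Let $Q_g,Q_m,Q_p$ be stochastic quantizers, and let $\nabla f(\theta,\zeta)$ be the gradient on a minibatch $\zeta$. From a fixed $\theta_0$ and $m_0=0$, iteration $t\geq 1$ of LPMM-SGDM computes

$$
\begin{aligned}
&g_{t,0}=0,\qquad g_{t,i}=Q_g\big(g_{t,i-1}+\nabla f(\theta_{t-1},\zeta^{t,i})\big)\quad(i=1,\dots,N),\\
&m_t=Q_m(\beta m_{t-1}+g_{t,N}),\qquad \theta_t=Q_p(\theta_{t-1}-\alpha m_t).
\end{aligned}
$$

Writing each random output as its exact value plus an error, we have

$$
m_{t+1}=\beta m_t+N\nabla f(\theta_t)+\xi_{t+1},\qquad \theta_{t+1}=\theta_t-\alpha m_{t+1}+e_{t+1}. \tag{1}
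$$

Here $e_{t+1}$ is the error of $Q_p$. The vector $\xi_{t+1}$ is the sum of $N$ sampling errors, $N$ errors of $Q_g$, and one error of $Q_m$.

### 3.2 The Stale Error Problem

The usual auxiliary sequence $z_t=(\theta_t-\beta\theta_{t-1})/(1-\beta)$ satisfies, for $t\ge1$,

$$
(1-\beta)(z_{t+1}-z_t)=-\alpha N\nabla f(\theta_t)-\alpha\xi_{t+1}+e_{t+1}-\beta e_t. \tag{2}
$$

The last term is left over from the preceding iteration. It is generally correlated with both $z_t$ and $\nabla f(\theta_t)$, so it cannot be treated as fresh noise.

### 3.3 A Solution to the Stale Error Problem

We replace $\theta_{t-1}$ by the point obtained by undoing the last update from the stored state:

$$
y_t=\theta_t+\alpha m_t,\qquad u_t=\theta_t-\beta y_t. \tag{3}
$$

Without parameter rounding, $y_t=\theta_{t-1}$. With rounding, $y_t$ also absorbs $e_t$, which then needs no further attention.

## 4 CONVERGENCE THEORY

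We now state the results. Appendix A contains the complete proofs.

### 4.1 Assumptions

We use the assumptions of the LPMM paper, except that the minimizer need not be unique.

1. *(Convexity) $f$ is convex and attains its minimum $f_*$ at some $\theta_*$.*
2. *(Smoothness) $f$ is differentiable and $\nabla f$ is $L$-Lipschitz.*
3. *(Bounded variance) For every $\theta$, $\mathbb E[\nabla f(\theta,\zeta)]=\nabla f(\theta)$ and $\mathbb E\|\nabla f(\theta,\zeta)-\nabla f(\theta)\|^2\le\sigma^2$.*
4. *(Unbiased quantizers) $\mathbb E[Q_j(x)]=x$ for every $x$ and $j\in\{g,m,p\}$.*
5. *(Bounded quantization variance) $\mathbb E\|Q_j(x)-x\|^2\le\sigma_j^2$ for every $x$ and $j\in\{g,m,p\}$.*

As in that paper, each minibatch and each quantizer call uses fresh randomness, so Assumptions 3–5 hold conditionally on all earlier draws. We use smoothness only through the inequality

$$
f(x+v)\le f(x)+\langle\nabla f(x),v\rangle+\tfrac L2\|v\|^2, \tag{4}
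$$

obtained by integrating $\nabla f$ along the segment from $x$ to $x+v$.

### 4.2 Convergence of LPMM-SGDM

The form of Eq. (1) is unchanged by translation, so throughout the analysis we take $\theta_*=0$ and $f_*=0$. Define

$$
h=\alpha N,\qquad \Phi(u,y)=\frac{\|u\|^2}{2h}+\beta f(y).
$$

Our only lemma is deterministic. It says that an error-free iteration decreases $\Phi$.

**Lemma 1.** *Suppose that Assumptions 1–2 hold and $hL\le1-\beta$. For all $u,y\in\mathbb R^d$, with $\theta=u+\beta y$,*

$$
\Phi\big(u-h\nabla f(\theta),\,\theta\big)\le\Phi(u,y)-(1-\beta)f(\theta). \tag{5}
$$

Adding the variances of the errors and summing over iterations gives the theorem.

**Theorem 1.** *Suppose that Assumptions 1–5 hold and $0<\alpha\le\frac{1-\beta}{NL}$. For every $T\ge1$, the average $\bar\theta_T=\frac1T\sum_{t=0}^{T-1}\theta_t$ satisfies*

$$
\begin{aligned}
\mathbb E[f(\bar\theta_T)-f_*]\le{}&\frac1{2T}\left(\frac{L\beta}{1-\beta}+\frac{1-\beta}{\alpha N}\right)\|\theta_0-\theta_*\|^2\\
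&+\frac{\alpha(\sigma^2+\sigma_g^2)}{2(1-\beta)}+\frac{\alpha\sigma_m^2}{2N(1-\beta)}+\frac{\sigma_p^2}{2\alpha N}.
\end{aligned} \tag{6}
$$

This implies Theorem 1 of the LPMM paper at full strength. The $1/T$ terms of the two bounds are identical, and Tab. 1 compares everything else.

Table 1: Learning-rate range and noise coefficients in the two theorems.

| | Largest $\alpha$ | $\sigma^2$ and $\sigma_g^2$ | $\sigma_m^2$ | $\sigma_p^2$ |
|---|---|---|---|---|
| LPMM paper | $\frac{1-\beta}{(N+2)L}$ | $\frac{\alpha}{1-\beta}$ | $\frac{\alpha}{2N(1-\beta)}$ | $\frac{1+2\beta^2}{2\alpha N(1-\beta)}$ |
| Eq. (6) | $\frac{1-\beta}{NL}$ | $\frac{\alpha}{2(1-\beta)}$ | $\frac{\alpha}{2N(1-\beta)}$ | $\frac{1}{2\alpha N}$ |

The largest change is in the parameter term. At a fixed admissible $\alpha N$, its coefficient does not grow with the momentum factor. For $\beta=0.9$, it is smaller than the original by a factor of $26.2$.

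## 5 CONCLUSIONS

We gave a short, self-contained proof of the convergence theorem for LPMM-SGDM. It rests on two facts: the potential lies above the objective, and coordinates built from the stored state receive only fresh errors. The same argument widens the admissible range of learning rates and reduces three of the four noise coefficients.

## REFERENCES

Anonymous. Training neural networks with low-precision model memory. Manuscript under double-blind review, n.d.

Guillaume Garrigos and Robert M. Gower. Handbook of convergence theorems for (stochastic) gradient methods. *arXiv:2301.11235*, 2023.

Euhanna Ghadimi, Hamid Reza Feyzmahdavian, and Mikael Johansson. Global convergence of the heavy-ball method for convex optimization. In *European Control Conference*, pp. 310–315, 2015.

Baptiste Goujaud, Adrien Taylor, and Aymeric Dieuleveut. Optimal first-order methods for convex functions with a quadratic upper bound. *arXiv:2205.15033*, 2022.

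Bingrui Li, Jianfei Chen, and Jun Zhu. Memory efficient optimizers with 4-bit states. In *Advances in Neural Information Processing Systems*, 2023.

Hao Li, Soham De, Zheng Xu, Christoph Studer, Hanan Samet, and Tom Goldstein. Training quantized nets: A deeper understanding. In *Advances in Neural Information Processing Systems*, 2017.

Yurii Nesterov. *Introductory Lectures on Convex Optimization: A Basic Course*. Springer, 2004.

Mahdi Nikdan, Amir Zandieh, Dan Alistarh, and Vahab Mirrokni. ECO: Quantized training without full-precision master weights. *arXiv:2601.22101*, 2026.

Othmane Sebbouh, Robert M. Gower, and Aaron Defazio. Almost sure convergence rates for stochastic gradient descent and stochastic heavy ball. In *Conference on Learning Theory*, 2021.

Zimeng Wang and Alp Yurtsever. Generalized stochastic gradient descent with momentum methods for smooth optimization. *arXiv:2602.23444*, 2026.

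## A PROOFS OF THE LEMMA AND THEOREM

Recall that $\theta_*=0$, $f_*=0$, and $hL\le1-\beta$. Eq. (4) at $x=0$ gives $0\le f(v)\le\frac L2\|v\|^2$ for all $v$.

### A.1 Proof of Lemma 1

*Proof.* The potential lies above the objective, since convexity gives, for every $v$,

$$
f(v+\beta y)\le(1-\beta)f\Big(\frac{v}{1-\beta}\Big)+\beta f(y)\le\frac{L\|v\|^2}{2(1-\beta)}+\beta f(y)\le\Phi(v,y).
$$

Take $v=h\nabla f(\theta)$ and bound the left side from below by the tangent plane at $\theta=u+\beta y$:

$$
f(\theta)+\frac{\langle v,v-u\rangle}{h}\le\Phi(v,y).
$$

Adding $\frac{\|u\|^2-\|v\|^2}{2h}$ to both sides gives $f(\theta)+\frac{\|u-v\|^2}{2h}\le\Phi(u,y)$, which is Eq. (5). □

### A.2 Proof of Theorem 1

*Proof.* By Eq. (3), $u_t=(1-\beta)\theta_t-\alpha\beta m_t$ and $u_{t+1}=(1-\beta)y_{t+1}-\alpha m_{t+1}$. Hence Eq. (1) becomes

$$
y_{t+1}=\theta_t+e_{t+1},\qquad u_{t+1}=u_t-h\nabla f(\theta_t)-\alpha\xi_{t+1}+(1-\beta)e_{t+1}.
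$$

Write $\Phi_t=\Phi(u_t,y_t)$, and let $\mathbb E_t$ be the expectation given the first $t$ iterations. Each of the $2N+2$ errors of iteration $t+1$ has mean zero given all earlier draws. These errors are therefore orthogonal under $\mathbb E_t$, and their variances add. Using this for $\|u_{t+1}\|^2$, and Eq. (4) for $f(\theta_t+e_{t+1})$, we obtain

$$
\mathbb E_t[\Phi_{t+1}]\le\Phi\big(u_t-h\nabla f(\theta_t),\theta_t\big)+\frac{\alpha^2s^2+(1-\beta)^2\sigma_p^2+\beta hL\,\sigma_p^2}{2h},
$$

where $s^2=N\sigma^2+N\sigma_g^2+\sigma_m^2$. Since $(1-\beta)^2+\beta hL\le1-\beta$, Lemma 1 gives

$$
\mathbb E_t[\Phi_{t+1}]+(1-\beta)f(\theta_t)\le\Phi_t+\frac{\alpha^2s^2+(1-\beta)\sigma_p^2}{2h}.
$$

All terms are nonnegative, so this also shows that their expectations are finite. Take expectations and sum over $t=0,\dots,T-1$. By convexity and $\Phi_T\ge0$,

$$
\mathbb E[f(\bar\theta_T)]\le\frac1T\sum_{t=0}^{T-1}\mathbb E[f(\theta_t)]\le\frac{\Phi_0}{(1-\beta)T}+\frac{\alpha^2s^2}{2h(1-\beta)}+\frac{\sigma_p^2}{2h}.
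$$

Finally, $y_0=\theta_0$ and $u_0=(1-\beta)\theta_0$, so $\Phi_0\le\frac12\big(\frac{(1-\beta)^2}{h}+L\beta\big)\|\theta_0\|^2$. Substituting $h=\alpha N$ gives Eq. (6). □

## B COMPARISON WITH EXISTING PROOFS

This appendix is not used in the proofs. Tab. 2 shows what replaces each part of the original argument.

Table 2: Steps of the two proofs. Numbers in the left column refer to the LPMM paper.

| LPMM paper | This paper |
|---|---|
| Two inductions for the moments of the accumulator (Lemma 1) | Variances of orthogonal errors add |
| Moments of $z_{t+1}-z_t$, with cross terms between iterations (Lemma 2) | Not needed, since each update contains only fresh errors |
| Two cited co-coercivity inequalities and a convexity inequality (Eqs. 16–18) | One tangent plane below the potential |
| A balancing parameter $\rho$ and a sign condition on the coefficient of $\lVert\nabla f\rVert^2$ | Not needed, since no gradient term is left over |

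**Difference from the Original Proof** Our argument also avoids two gaps in Appendix A.3 of the LPMM paper. First, that proof takes the mean of $z_{t+1}-z_t$, given the first $t$ iterations, to be $-\alpha N\nabla f(\theta_t)/(1-\beta)$. Eq. (2) shows an additional term $-\beta e_t/(1-\beta)$, which requires a further argument. Second, it derives the condition $\alpha\le\frac{(1-\beta)(2-\rho)}{2(N+2)L}$ and then sets $\rho=1$, which covers only half of the stated range. Our Theorem 1 confirms the statement on the whole range.

**Difference from Full-Precision Proofs** Ghadimi et al. (2015) and Wang & Yurtsever (2026) expand the squared distance from the virtual iterate to the minimizer. They split the cross term into a part directed at the minimizer and a part directed at the previous iterate, bound the parts separately with the help of co-coercivity, and collect the gradient terms. Their results are broader in other respects, covering larger deterministic step sizes and other momentum schemes, respectively. Neither allows parameter errors. Appendix A.1 replaces those steps by one comparison that holds for every state $(u,y)$, so it applies unchanged after rounding.
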